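# Sharp limits of entrywise testing for a Gaussian precision matrix in proportional dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We test whether the precision matrix of $n$ centred Gaussian observations in dimension $p$ equals a given matrix. Under the alternative, one of the $|G|=p(p+1)/2$ standardized entries is off by at least $c\sqrt{\log|G|/n}$. Gao, Dong and Wu give a test that detects every $c>\sqrt2$ under strong sparsity. We determine how far this extends when $p/n\to y\in(0,\infty)$ and the spectra are bounded away from zero and infinity. For the identity null and alternatives of maximum degree $K\ge1$, the constant $\sqrt2$ is sharp if and only if $K=o(\sqrt{n\log p})$. For the same null and $K=o(n)$, we find the sharp constant as a function of $\lim K/\sqrt{n\log p}$; it ranges from $\sqrt2$ to $\sqrt{2+y}$. Without sparsity, for a general null and alternatives within a fixed factor of it, the rate is unchanged even when $p>n$. Here we find the limiting minimax power for every $c$ except one. It equals the significance level up to $\sqrt{2+y}$, then rises along an explicit curve, and finally jumps to one.

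**Keywords:** Gaussian graphical models; simultaneous testing; minimax power; sharp constants; spiked covariance

## 1 Introduction

Checking a hypothesized Gaussian network against data means testing many entries of a precision matrix at once. Gao, Dong and Wu [1] proposed a bootstrap test for the entries in an index set $G$. Their Theorem 3.2 states that the power tends to one once a single standardized entry is wrong by $(\sqrt2+\epsilon)\sqrt{\log|G|/n}$. Their Assumption 3.4 restricts the maximum degree to $K=o(\sqrt n/\log^{5/2}p)$. They remark that the separation is minimax optimal under suitable assumptions, but give no lower bound. We ask when $\sqrt2$ is the right constant, and what replaces it otherwise.

Most earlier work on entrywise alternatives assumes enough sparsity for the bias of a de-sparsified estimator to be negligible. Similar power guarantees appear in Refs. [2, 3]. Xia et al. [4] proved rate optimality of a two-sample maximum test. Qiu and Guo [5] obtained a sharp detection boundary for rare and weak entries of a sparse precision matrix. Ren et al. [6] showed that many weak edges can obstruct the estimation of one entry; their bounds hold up to constants.

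Results without sparsity concern other alternatives. Cai and Ma [7] treated separation in Frobenius norm, Onatski et al. [8] found the power envelope against a rank-one spike, and Hansen et al. [9] studied random dense directions. These results do not cover entrywise alternatives, which can be arbitrarily close to the null in Frobenius norm.

We consider the test of the entire matrix when $p/n\to y\in(0,\infty)$ and the spectra are bounded. For the identity null and $K=o(n)$, we obtain the sharp constant. It equals $\sqrt2$ over a range of $K$ that exceeds the range in Ref. [1] by the factor $\log^3p$, and no further. Without sparsity we obtain the limiting minimax power, apart from its value at one jump. To our knowledge, these are the first exact constants for this problem in a regime where the bias is not negligible.

Several ingredients come from earlier work. Hiding an entry behind weak common neighbours follows Ref. [6]. The hyperbolic cosine statistic is classical in sparse detection [10], and weighted quadratic forms are used to estimate explained variance in Ref. [11]. The function $\omega$ and the spectral statistic below are those of Ref. [8], with the sign of the spike reversed. Identifying a likelihood ratio from its second moment is the idea of small subgraph conditioning [12]. The new steps are a one-sided bias correction and least favourable priors that match it exactly.

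Section 2 describes the tests and Section 3 states the results. Section 4 evaluates the constants, and Section 5 concludes. All proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. For $u>-1$, let $\varphi(u)=u-\log(1+u)\ge0$.

## 2 Testing procedures

### 2.1 Model setting

The rows of the $n\times p$ matrix $X$ are independent $N(0,\Theta^{-1})$ vectors. The null hypothesis is $\Theta=\tilde\Theta$ for a given positive definite $\tilde\Theta$. Put
$$G=\{(i,j):1\le i\le j\le p\},\qquad \delta=\sqrt{\log|G|/n},\qquad \tilde\sigma_{ij}^2=\tilde\Theta_{ii}\tilde\Theta_{jj}+\tilde\Theta_{ij}^2,$$
so that $n\delta^2\sim2\log p$. For $c>0$, the separation set is
$$\mathcal U(c)=\Big\{\Theta:\max_{(i,j)\in G}|\Theta_{ij}-\tilde\Theta_{ij}|/\tilde\sigma_{ij}\ge c\delta\Big\}.$$
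Ref. [1] standardizes by an estimate. We use the null value so that the set is deterministic.

Fix $\alpha\in(0,1)$. The minimax power over a class $\mathcal C$ is
$$\beta_n(c;\mathcal C)=\sup_{\phi:\ \mathbb E_{\tilde\Theta}\phi\le\alpha}\ \inf_{\Theta\in\mathcal U(c)\cap\mathcal C}\mathbb E_\Theta\phi,$$
where tests may be randomized. We use two classes:

- $\mathcal D(M)=\{\Theta:M^{-1}\tilde\Theta\preceq\Theta\preceq M\tilde\Theta\}$, which imposes no sparsity;
- the class $\mathcal G(M,K)$ of Ref. [1], whose members have eigenvalues in $[M^{-1},M]$ and at most $K$ nonzero off-diagonal entries per row.

### 2.2 A one-sided bias correction

From now on, replace $X$ by $X\tilde\Theta^{1/2}$. Let $\Sigma$ be the covariance matrix of its rows, so that the null is $\Sigma=I$. Define
$$S=X^TX/n,\qquad E=\Sigma-I,\qquad D=\Sigma^{-1}-I,\qquad a_i=\tilde\Theta^{1/2}e_i/\tilde\Theta_{ii}^{1/2},$$
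where $e_i$ is the $i$th coordinate vector.

A *contrast* is a pair $e=(a,a')=(a_i,\pm a_j)$ with $(i,j)\in G$. Write $\rho=a^Ta'$. Then $\Theta\in\mathcal U(c)$ exactly when some contrast satisfies
$$a^TDa'\ge c\delta\sqrt{1+\rho^2}.\tag{1}$$
Let $v$ and $v'$ be the unit vectors along $a+a'$ and $a-a'$. For every symmetric $A$,
$$a^TAa'=\tfrac{1+\rho}2\,v^TAv-\tfrac{1-\rho}2\,v'^TAv'.\tag{2}$$
Here and below, terms with weight zero are omitted. The identity $D=-E+D\Sigma D$ gives
$$a^TDa'=-a^TEa'+B_e,\qquad B_e:=a^TD\Sigma Da'\le\tfrac{1+\rho}2N(v),\qquad N(v):=v^TD\Sigma Dv.\tag{3}$$
Our statistics have the form
$$T_e=\frac{-a^T(S-I)a'+\frac{1+\rho}2\widehat N_e}{\sqrt{1+\rho^2}}.\tag{4}$$
The first term is the de-sparsified statistic of Refs. [1, 13], with the null value as initial estimator. The second compensates for its bias. The part of $B_e$ involving $v'$ has a favourable sign, so we leave it unestimated and save its variance.

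### 2.3 Choice of the correction

**Ridge correction.** For $0<\theta<\min(1,y)$, set
$$h=h(\theta)=\frac{y-\theta^2}{(1-\theta)^2},\qquad \mu=(y-\theta)(1-\theta),\qquad \gamma=\frac\theta\mu,\qquad f(x)=\frac{x}{\mu+\theta x}.$$
The function $h$ is strictly increasing, and $h(0+)=y$. With $\xi=Xv$ and $Q_v=X(I-vv^T)X^T/n$, take
$$\widehat N_e=\frac hn\,\xi^TF_v\xi,\qquad F_v=f(Q_v)-\frac{\operatorname{tr}f(Q_v)}nI.\tag{5}$$
This correction is large enough when $\lambda_{\min}(\Sigma)\ge1-\theta$. To detect smaller eigenvalues, we use
$$W=\frac{\theta}{2y}\operatorname{tr}S-\frac12\log\det(I+\gamma S)-w_n,\tag{6}$$
where the constant $w_n$ makes the null median of $W$ zero.

**Sparse correction.** Let $\tilde\Theta=I$ and $0<\kappa<\infty$. For $m\in\{1,2\}$, define
$$c_m(\kappa)=\max\Big\{x+\frac{\kappa b}{\sqrt{2m}}:\ x,b\ge0,\ \ x^2+\frac{\kappa^2}{y}(\cosh b-1)\le m\Big\}.\tag{7}$$
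By the Lagrange conditions, the maximizer $(x_m,b_m)$ is the positive solution of
$$x=\sqrt{\frac m2}\,\frac{\kappa\sinh b}{y},\qquad x^2+\frac{\kappa^2}y(\cosh b-1)=m.\tag{8}$$
Use $m=1$ for diagonal contrasts and $m=2$ for the others. With $b=b_m$ and $X_k$ the $k$th column of $X$, take
$$\widehat N_e=\frac{2}{n\sinh b}\sum_{k\ne i,j}\psi_b\Big(\frac{X_k^T\xi}{\|\xi\|}\Big),\qquad \psi_b(z)=e^{-b/2}\cosh(\sqrt b\,z)-1.\tag{9}$$
For standard normal $z$, the variable $\psi_b(z)$ has mean zero and variance $\cosh b-1$.

Both versions are combined with a screening test of arbitrarily small level, given in Lemma A.1.

## 3 Theoretical results

**Assumption 3.1.** As $n\to\infty$, $p/n\to y\in(0,\infty)$. The constant $M>1$ is fixed.

**Assumption 3.2.** The eigenvalues of $\tilde\Theta$ lie in a fixed compact subset of $(0,\infty)$.

The first theorem needs no sparsity of the null or of the alternatives. Put
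$$\bar\theta=\min(y,\,1-M^{-1}),\qquad \omega(\theta)=\Big\{-\frac12\log\Big(1-\frac{\theta^2}y\Big)-\frac{\theta^2}{2y}\Big\}^{1/2}.$$

**Theorem 3.1.** Under Assumptions 3.1 and 3.2,
$$\lim_{n\to\infty}\beta_n(c;\mathcal D(M))=\begin{cases}\alpha,&c^2\le2+y,\\ \Phi\{\omega(\theta)-z_\alpha\},&c^2=2+h(\theta),\ \ 0<\theta<\bar\theta,\\ 1,&c^2>2+h(\bar\theta).\end{cases}$$
Here $h(\bar\theta)=y/(1-y)$ if $y\le1-M^{-1}$, and $h(\bar\theta)=M^2y-(M-1)^2$ otherwise.

Since $\bar\theta^2<y$, the middle branch stays bounded away from one. The limit therefore jumps at $c^2=2+h(\bar\theta)$.

The second theorem quantifies the benefit of sparsity. Let $c_*(\kappa)=\max\{c_1(\kappa),c_2(\kappa)\}$ for $0<\kappa<\infty$, and set $c_*(0)=\sqrt2$ and $c_*(\infty)=\sqrt{2+y}$.

**Theorem 3.2.** Suppose that Assumption 3.1 holds and $\tilde\Theta=I$. Let $1\le K=o(n)$ and $K/\sqrt{n\log|G|}\to\kappa\in[0,\infty]$. Then
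$$\lim_{n\to\infty}\beta_n(c;\mathcal G(M,K))=\begin{cases}\alpha,&c<c_*(\kappa),\\1,&c>c_*(\kappa).\end{cases}$$

Formula (7) describes the least favourable alternative. An off-diagonal entry can be placed in about $p^2$ positions, which conceals a log-likelihood ratio of up to $2\log p$. A direct contribution $x\delta$ to the entry uses $x^2\log p$ of this allowance. A contribution $\kappa b\delta/2$ through $K$ weak common neighbours uses $\kappa^2y^{-1}(\cosh b-1)\log p$. In Theorem 3.1 the indirect contribution also runs along a direction of variance $1-\theta$. This hides it better, but the direction is itself weakly detectable, which produces the middle branch.

**Corollary 3.1.** Suppose that Assumption 3.1 holds, $\tilde\Theta=I$ and $1\le K\le p-1$. Then $\beta_n(c;\mathcal G(M,K))\to\alpha$ for every $c<\sqrt2$. Moreover,
$$\beta_n(c;\mathcal G(M,K))\to1\ \text{ for every }c>\sqrt2\quad\Longleftrightarrow\quad K=o(\sqrt{n\log p}).$$

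## 4 Numerical illustration

Table 1 evaluates the limiting formulas at $y=1.5$, the ratio in the largest simulation of Ref. [1].

**Table 1.** Separation constants for the identity null at $y=1.5$.

| Alternatives | Power tends to $\alpha$ below | Power tends to 1 above |
|---|---|---|
| $\kappa=0$ | 1.41 | 1.41 |
| $\kappa=1$ | 1.81 | 1.81 |
| $\kappa=\infty$, $K=o(n)$ | 1.87 | 1.87 |
| No sparsity, $M=2$ | 1.87 | 2.65 |
| No sparsity, $M=10$ | 1.87 | 8.43 |

In the last row, with $\alpha=0.05$, the limiting minimax power stays below $0.1$ for every $c<\sqrt{71}$.

## 5 Conclusions

For the identity null in proportional dimension, with bounded spectra, the constant $\sqrt2$ of Ref. [1] cannot be lowered. It can be attained exactly when $K=o(\sqrt{n\log p})$. Removing sparsity altogether changes the constant but not the rate.

Our tests are tuned to $c$ and to the class of alternatives. The tests for Theorem 3.1 run in polynomial time, whereas the screening step for Theorem 3.2 searches over subsets. We have not determined the power at the jump points. Other open cases are sparse classes with a general null, the exact constant when $K/p$ tends to a limit in $(0,1)$, and $p/n\to\infty$.

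## Appendix

We state five lemmas, deduce the theorems, and then prove the lemmas. Assumptions 3.1 and 3.2 hold throughout, and every alternative satisfies $M^{-1}I\preceq\Sigma\preceq MI$.

Call a sequence of alternatives *regular* if
$$\|E\|_F=O(1),\qquad \operatorname{tr}E=O(1),\qquad \max_{i,j}|a_i^TEa_j|\le4\delta.$$
In the setting of Theorem 3.2, we also require $\|E\|\to0$.

**Lemma A.1.** In the setting of either theorem, for each $\epsilon>0$ there is a screening test, of level at most $\epsilon$ for large $n$, with the following property. Every sequence of alternatives has a subsequence that is regular or is rejected with probability tending to one.

For $0<\theta<\min(1,y)$, define
$$\chi_\theta(\lambda)=\frac{(y-\theta^2)\lambda}{(1-\theta)(y-\theta+\theta\lambda)}.$$
This function increases in $\lambda>0$, and $\chi_\theta(1-\theta)=1$.

**Lemma A.2.** Let the $n\times d$ matrix $Z$ have independent $N(0,\Gamma)$ rows, where $d/n\to y$ and $\|\Gamma-I\|_F=O(1)$. Put $S_Z=Z^TZ/n$ and $Q=ZZ^T/n$.

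(a) In probability,
$$\frac{\operatorname{tr}f(Q)}n\to1,\qquad \frac{\operatorname{tr}f(Q)^2}n\to1+\frac1h,\qquad \frac{\operatorname{tr}(I+\gamma S_Z)^{-1}}n\to y-\theta.$$

(b) For deterministic unit vectors $u$,
$$h\,u^TS_Z\{f(S_Z)-I\}u=u^T\Gamma\chi_\theta(\Gamma)u+o_P(1).$$

(c) If also $\operatorname{tr}(\Gamma-I)=O(1)$, the statistic (6) computed from $Z$ satisfies
$$W-\tfrac12\operatorname{tr}\varphi\{\theta(\Gamma-I)/y\}\Rightarrow N(0,\omega(\theta)^2).$$

**Lemma A.3.** Use the correction (5).

(a) Under the null, $\max_eT_e/\delta\le\sqrt{2+h}+o_P(1)$.

(b) Let $0<\lambda_0\le1-\theta$ and $\chi=\chi_\theta(\lambda_0)$. Along regular alternatives in $\mathcal U(c)$ with $\lambda_{\min}(\Sigma)\ge\lambda_0$,
$$\max_eT_e/\delta\ge\chi c-4(1-\chi)-o_P(1).$$

**Lemma A.4.** In the setting of Theorem 3.2 with $0<\kappa<\infty$, use the correction (9) and put $T^*=\max_e(T_e/\delta-m/x_m)$.

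(a) Under the null, $T^*\le o_P(1)$.

(b) Along regular alternatives in $\mathcal U(c)\cap\mathcal G(M,K)$, we have $T^*\ge c-c_*(\kappa)-o_P(1)$.

The last lemma underlies both lower bounds. Let $q=\lfloor p/\log p\rfloor$.

**Lemma A.5.** Let $Z$ be a random matrix, and let $\xi\in\mathbb R^n$ have conditional density $\ell(\cdot\mid Z)$ with respect to $N(0,I_n)$. Suppose that, for a constant $H\ge0$,
$$\|\xi\|^2=n+o_P(n\delta),\qquad \log\ell(\xi\mid Z)\le\{H+o_P(1)\}\log p.$$
Let $m\in\{1,2\}$ and $x\ge0$ satisfy $x^2+H<m$, and put $r=\sqrt{2/m}\,x\delta$. Take standard Gaussian $Y^0\in\mathbb R^{n\times q}$ and $\zeta\in\mathbb R^n$, independent of each other and of $(Z,\xi)$. Form $Y$ by replacing $m$ uniformly chosen columns of $Y^0$ with
$$\sqrt{1-r}\,\xi\quad(m=1),\qquad\qquad \sqrt{\tfrac{1-r}2}\,\xi\pm\sqrt{\tfrac{1+r}2}\,\zeta\quad(m=2).$$
Then the total variation distance between $(Y,Z)$ and $(Y^0,Z)$ tends to zero.

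### Appendix A.1 The proof of Theorem 3.1

**Step 1: attaining the stated power.** The constant test $\phi=\alpha$ handles the first case.

Let $c^2=2+h(\theta_0)$ with $0<\theta_0<\bar\theta$. Fix $\theta\in(0,\theta_0)$, a number $c'\in(\sqrt{2+h(\theta)},c)$ and $\epsilon<\alpha/2$. Reject if the screening test rejects, if $\max_eT_e>c'\delta$, or if $W>\omega(\theta)z_{\alpha-2\epsilon}$. The level is at most $\alpha$ for large $n$.

By Lemma A.1 and passage to subsequences, it suffices to consider two kinds of regular alternatives.

- If $\lambda_{\min}(\Sigma)\ge1-\theta$, Lemma A.3(b) with $\chi=1$ gives power tending to one.
- If $\lambda_{\min}(\Sigma)<1-\theta$, then $\frac12\operatorname{tr}\varphi(\theta E/y)\ge\frac12\varphi(-\theta^2/y)=\omega(\theta)^2$. By Lemma A.2(c), the power is at least $\Phi\{\omega(\theta)-z_{\alpha-2\epsilon}\}-o(1)$.

Now let $\epsilon\downarrow0$ and $\theta\uparrow\theta_0$.

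Finally, let $c^2>2+h(\bar\theta)$. As $\theta\uparrow\bar\theta$ we have $\chi_\theta(1/M)\to1$, whether $\bar\theta=y$ or $\bar\theta=1-1/M$. Lemmas A.1 and A.3, with $\lambda_0=1/M$ and $\theta$ close to $\bar\theta$, give power tending to one.

It remains to prove that
$$\limsup_n\beta_n(c;\mathcal D(M))\le\Phi\{\omega(\theta)-z_\alpha\}\quad\text{whenever }0<\theta<\bar\theta\text{ and }c^2<2+h(\theta).\tag{A.1}$$
Letting $\theta\downarrow0$ or $\theta\downarrow\theta_0$ will then finish the proof. The maximum of $x+\nu/2$ subject to $x^2+\nu^2/(2h)\le2$ is $\sqrt{2+h}$. We may therefore fix $x,\nu>0$ with
$$x^2+\nu^2/(2h)<2,\qquad x+\nu/2>c.$$

**Step 2: coordinates.** Assumption 3.2 gives $\max_i\sum_j(a_i^Ta_j)^2=O(1)$. In a uniformly chosen set of $2q$ indices, the expected sum of $(a_i^Ta_j)^2$ over distinct pairs is $O(q/\log p)$. Take a set achieving this bound and keep the $q$ indices with the smallest row sums. The resulting set $V$ has a Gram matrix $R$ with $\max_i\|(R-I)e_i\|\to0$.

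Define orthonormal vectors by $(o_i)_{i\in V}=(a_i)_{i\in V}R^{-1/2}$. They have the same span as $(a_i)_{i\in V}$, and uniformly in $i\in V$,
$$\|a_i-o_i\|=\|(R^{1/2}-I)e_i\|\le\|(R-I)e_i\|\to0.$$
Complete them to an orthonormal basis. In this basis write $X=(Y,Z)$, where $Y$ has $q$ columns and $Z$ has $d=p-q$ columns.

**Step 3: the prior.** Put $s=1+\theta/d$. Draw $w\in\mathbb R^d$ from the density proportional to
$$(1+\|w\|^2)^{-n/2}\exp\Big(-\frac{n\|w\|^2}{2s\gamma}\Big)\quad\text{on}\quad\mathcal W=\Big\{w:\Big|\|w\|^2-\frac\theta{1-\theta}\Big|\le\eta_n\Big\},$$
where $\eta_n\to0$ is chosen in Step 4. Given $w$, let $Z$ have independent Gaussian rows with mean zero and covariance
$$\Gamma_w=s(I+ww^T)^{-1}=sI-\theta_wuu^T.$$
Here $u=w/\|w\|$ is uniform on the sphere, and $\theta_w\to\theta$ uniformly on $\mathcal W$. With an independent $\varepsilon\sim N(0,I_n)$, set
$$\xi=\sqrt{\nu\delta/(s\theta)}\,Zw+\sqrt{1-\nu\delta}\,\varepsilon.$$
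Form $Y$ as in Lemma A.5 with $m=2$ and $r=x\delta$.

Given $w$ and the chosen pair $\{i,j\}$, the rows of $X$ are independent, identically distributed and centred Gaussian. Their covariance is within $O(\sqrt\delta)$ of $I_q\oplus\Gamma_w$ in operator norm. Since $1-\theta>1/M$, this alternative lies in $\mathcal D(M)$ for large $n$.

The compression of $D$ to the span of $(o_k)_{k\in V}$ has two nonzero eigenvalues. They are $\{(1-r)(1-\nu\delta)\}^{-1}-1$ and $(1+r)^{-1}-1$, with eigenvectors $o_i+o_j$ and $o_i-o_j$. By Step 2,
$$a_i^TDa_j=(x+\nu/2)\delta+o(\delta),\qquad a_i^Ta_j=o(1).$$
So the alternative also lies in $\mathcal U(c)$.

**Step 4: the pair is undetectable.** The first factor of the prior cancels the determinant in the likelihood of $Z$. The posterior of $w$ given $Z$ is therefore
$$N\big(0,\ s\gamma n^{-1}(I+\gamma S_Z)^{-1}\big)\quad\text{conditioned on }\mathcal W.$$
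Under the unconditioned Gaussian law, $\|w\|^2$ has variance $O(1/n)$. By Lemma A.2(a), its mean tends in probability to $\gamma(y-\theta)=\theta/(1-\theta)$. That lemma applies to every sequence of matrices $\Gamma_w$, so the convergence is uniform in the vector that generated $Z$. We can thus let $\eta_n\to0$ so slowly that $\mathcal W$ has Gaussian mass $1-o_P(1)$.

Dropping the conditioning changes the law of $(Z,\xi)$ by $o(1)$ in total variation and leaves the law of $Z$ unchanged. After this change,
$$\xi\mid Z\sim N(0,C),\qquad C=I+\nu\delta\{f(Q)-I\}.$$
We have $\|C-I\|=O(\delta)$, and Lemma A.2(a) gives
$$\operatorname{tr}C=n+o_P(n\delta),\qquad \|C-I\|_F^2=\{2\nu^2/h+o_P(1)\}\log p.$$
Hence $\|\xi\|^2=n+o_P(n\delta)$. Given $Z$, the variable $\log\ell(\xi\mid Z)$ has mean $\frac12\operatorname{tr}\varphi(C-I)\sim\frac14\|C-I\|_F^2$ and variance $\frac12\|C-I\|_F^2$. Lemma A.5 therefore applies with $H=\nu^2/(2h)$. Up to $o(1)$, no test has larger average power than the best test based on $Z$ alone.

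**Step 5: the power available from $Z$.** Let $L$ be the likelihood ratio of the mixture law of $Z$ to its null law. For independent $w,w'$ from the prior, Gaussian integration gives
$$\mathbb E_0L^2=\mathbb E\det\{I-(\Gamma_w-I)(\Gamma_{w'}-I)\}^{-n/2}.$$
Put $U=(u^Tu')^2$, which is $\mathrm{Beta}(\frac12,\frac{d-1}2)$. Splitting off the plane spanned by $u$ and $u'$, the determinant equals
$$\Big(1-\frac{\theta^2}{d^2}\Big)^{d-2}\Big\{1-\theta_w\theta_{w'}U+\frac{2\theta^2+o(1)}d\Big\}\ \ge\ \Big(1+\frac{\theta^2+o(1)}d\Big)(1-U)^{\theta^2+o(1)}.$$
The errors are uniform, and we used $1-aU\ge(1-U)^a$ for $0\le a\le1$. Since $\theta^2<y$, the beta integral yields
$$\limsup_n\mathbb E_0L^2\le e^{-\theta^2/(2y)}(1-\theta^2/y)^{-1/2}=e^{\omega^2},\qquad\omega=\omega(\theta).$$

By Lemma A.2(c), the statistic $W$ computed from $Z$ converges to $N(0,\omega^2)$ under the null and to $N(\omega^2,\omega^2)$ under the mixture. Let $W_\infty\sim N(0,\omega^2)$ and $\Lambda=\exp(W_\infty-\omega^2/2)$, so that $\mathbb E\Lambda^2=e^{\omega^2}$. For bounded continuous $g$, expanding the square gives
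$$\limsup_n\mathbb E_0\{L-g(W)\}^2\le\mathbb E\{\Lambda-g(W_\infty)\}^2.$$
The right side can be made arbitrarily small. Hence $L\Rightarrow\Lambda$ under the null, and $L$ is uniformly integrable.

With $k=\exp(\omega z_\alpha-\omega^2/2)$, every level-$\alpha$ test satisfies
$$\mathbb E_0(\phi L)\le k\alpha+\mathbb E_0(L-k)_+\ \longrightarrow\ \mathbb E\,\Lambda\mathbf 1\{\Lambda>k\}=\Phi(\omega-z_\alpha).$$
This proves (A.1). ∎

### Appendix A.2 The proof of Theorem 3.2

We first check that $c_*$ is continuous at the endpoints. The constraint in (7) gives $\kappa b\le\kappa\operatorname{arcosh}(1+my/\kappa^2)$, so $c_m(\kappa)\to\sqrt m$ as $\kappa\to0$. With $\nu=\kappa b$, the term $\kappa^2\{\cosh(\nu/\kappa)-1\}$ decreases to $\nu^2/2$ as $\kappa\to\infty$. Hence $c_m(\kappa)\to\sqrt{m+y}$.

**The case $c>c_*(\kappa)$.** If $0<\kappa<\infty$, combine the screening test with the rule $T^*>\{c-c_*(\kappa)\}/2$ and apply Lemma A.4. If $\kappa=0$, first enlarge $K$ to $\lceil\kappa'n\delta\rceil$, where $\kappa'>0$ and $c_*(\kappa')<c$. If $\kappa=\infty$, use Lemma A.3 with $\theta$ so small that $2+h(\theta)<c^2$. Regular alternatives here satisfy $\|E\|\to0$, so we may take $\chi=1$.

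**The case $c<c_*(\kappa)$.** Choose $m\in\{1,2\}$, $x\ge0$, $b>0$ and a finite $\kappa'\ge0$ such that
$$H:=\kappa'^2(\cosh b-1)/y<m-x^2,\qquad x+\kappa'b/\sqrt{2m}>c.$$
We can take $\kappa'<\kappa$ if $\kappa>0$, and $\kappa'=0$ otherwise. Put $d=p-q$ and $\pi=\kappa'n\delta/d$.

Let $w\in\mathbb R^d$ have independent coordinates, equal to $\pm\sqrt{b/n}$ with probability $\pi/2$ each and to zero otherwise. With independent standard Gaussian $\xi$ and $Z^0$, set $Z=\xi w^T+Z^0$. Form $Y$ as in Lemma A.5 and let $X=(Y,Z)$.

Given $w$ and the chosen columns, the rows of $X$ are independent Gaussian vectors. The $Z$-block of their precision matrix is the identity. The only edges join the chosen nodes to each other and to the support of $w$. The chosen entry is
$$\Theta_{ii}=\frac{1+\|w\|^2}{1-r}\quad(m=1),\qquad \Theta_{ij}=\frac12\Big(\frac{1+\|w\|^2}{1-r}-\frac1{1+r}\Big)\quad(m=2).$$
With probability tending to one, $w$ has at most $K-1$ nonzero coordinates and $\|w\|^2=\{\kappa'b+o(1)\}\delta$. Then $\|\Theta-I\|\to0$, and the standardized deviation is $\{x+\kappa'b/\sqrt{2m}+o(1)\}\delta$. So the prior gives mass $1-o(1)$ to $\mathcal U(c)\cap\mathcal G(M,K)$.

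The joint density of $(\xi,Z)$ relative to the standard Gaussian law is
$$L^*=\prod_{k=1}^d\{1+\pi\psi_{b'}(z_k)\},\qquad z_k=Z_k^T\xi/\|\xi\|,\quad b'=b\|\xi\|^2/n.$$
Given $\xi$, the $z_k$ are independent, with density $1+\pi\psi_{b'}$ relative to $N(0,1)$. We have $\psi_{b'}\ge-1$, and its Gaussian moments are bounded on $\{b'\le2b\}$. For $u\ge-1/2$,
$$(1+u)\log(1+u)=u+u^2/2+O(|u|^3),\qquad (1+u)\log^2(1+u)=O(u^2).$$
Thus $\log L^*$ has conditional mean $\frac12d\pi^2\{\cosh b'-1+O(\pi)\}$ and conditional variance $O(d\pi^2)$. It follows that $\log L^*=\{H+o_P(1)\}\log p$.

Let $L_Z$ be the marginal density of $Z$ relative to the standard Gaussian law. Under the mixture, $P(L_Z\le\epsilon)\le\epsilon$. Hence $\log\ell=\log L^*-\log L_Z\le\{H+o_P(1)\}\log p$, and Lemma A.5 applies.

Finally, fix a support of size at most $K$, and let $w,w'$ have independent signs on it. The corresponding likelihood ratio of $Z$ has null second moment
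$$\mathbb E\{1-(w^Tw')^2\}^{-n/2}\le\mathbb E\exp\{n(w^Tw')^2\}\le(1-2Kb^2/n)^{-1/2}\to1.$$
Here we used that $|w^Tw'|\le Kb/n\to0$ and that $w^Tw'$ is sub-Gaussian with variance proxy $Kb^2/n^2$. Averaging over supports, the law of $Z$ approaches its null law in total variation. By Lemma A.5 the same holds for $X$, so $\beta_n\to\alpha$. ∎

### Appendix A.3 The proof of Corollary 3.1

The minimax power is at least $\alpha$ and is nonincreasing in $K$. Theorem 3.2 with $\kappa=0$ therefore gives the first claim and the sufficiency of $K=o(\sqrt{n\log p})$.

If this condition fails, then $K\ge\kappa n\delta$ along a subsequence for some $\kappa\in(0,\infty)$. In (7) with $m=2$, a small $b>0$ permits $x=\sqrt2-O(b^2)$, so $c_2(\kappa)>\sqrt2$. Apply Theorem 3.2 with degree $\lfloor\kappa n\delta\rfloor$ and $\sqrt2<c<c_2(\kappa)$. ∎

### Appendix A.4 The proof of Lemma A.1

The $U$-statistic of Ref. [7, Eqs. (6)–(9)] has mean $\|E\|_F^2$ and variance
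$$\frac{4\{(\operatorname{tr}\Sigma^2)^2+\operatorname{tr}\Sigma^4\}}{n(n-1)}+\frac8n\operatorname{tr}(\Sigma^2E^2)=O(1).$$
Also, $\operatorname{tr}S-p$ has mean $\operatorname{tr}E$ and variance $2\operatorname{tr}\Sigma^2/n=O(1)$. Reject when either statistic exceeds a large constant in absolute value.

Reject also when $\max_{i,j}|a_i^T(S-I)a_j|>3\delta$. Under the null, each entry is an average of centred subexponential variables of variance at most 2. By Bernstein's inequality, this rule has level $o(1)$. Chebyshev's inequality now proves the lemma for the first three regularity conditions.

In the setting of Theorem 3.2, put $k=\lceil\sqrt{Kn}\rceil$ and $\eta=\{k\log(\mathrm ep/k)/n\}^{1/4}\to0$. Bernstein's inequality and a union bound over nets of $k$-sparse unit vectors give
$$\max_{|J|=k}\|(S-\Sigma)_{JJ}\|=O_P(\eta^2).$$
Add the rule $\max_{|J|=k}\|(S-I)_{JJ}\|>\eta$, which has level $o(1)$.

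Suppose that $\|E\|_F=O(1)$ and $\|E\|$ is bounded away from zero. Take a unit $u$ with $|u^TEu|=\|E\|$, and let $u'$ keep its $k$ largest coordinates in absolute value. All coordinates of $u-u'$ have size at most $k^{-1/2}$, and each row of $D$ has at most $K+1$ nonzero entries. Since $\|D\|_F\le M\|E\|_F$, the Cauchy–Schwarz inequality gives
$$\|D(u-u')\|^2\le\|D\|_F^2(K+1)/k\to0.$$
Because $E=-\Sigma D$, we get $|u'^TEu'|=\|E\|-o(1)$. The added rule thus rejects with probability tending to one. ∎

### Appendix A.5 The proof of Lemma A.2

Let $t_\Gamma>0$ solve $1/t_\Gamma=1/\gamma+n^{-1}\operatorname{tr}\Gamma(I+t_\Gamma\Gamma)^{-1}$. We use two published results. Both apply because $\|\Gamma\|$ is bounded and the spectral distribution of $\Gamma$ tends to the point mass at one.

1. [14, Theorem 1] For deterministic $A$ of bounded trace norm,
$$\operatorname{tr}A\{(I+\gamma S_Z)^{-1}-(I+t_\Gamma\Gamma)^{-1}\}\to0\quad\text{in probability}.$$
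2. [15, Theorem 1.1] Let $F_\Gamma$ be the generalized Marchenko–Pastur law for the ratio $d/n$ and the spectrum of $\Gamma$. For $g$ analytic near $[0,\infty)$, the variable $\operatorname{tr}g(S_Z)-d\int g\,\mathrm dF_\Gamma$ has a normal limit that depends only on $g$ and $y$. In terms of the expansion $g(1+y+2\sqrt y\cos s)=\sum_kg_k\cos ks$, its variance is $\frac12\sum_{k\ge1}kg_k^2$.

Direct substitution shows that $t=\theta/(y-\theta)$ solves $1/t=1/\gamma+y/(1+t)$. Hence $t_\Gamma\to t$.

**Parts (a) and (b).** We have
$$f(x)=\theta^{-1}\{1-(1+\gamma x)^{-1}\},\qquad xf(x)=\theta^{-1}\{x-\mu f(x)\}.$$
Since $t/(1+t)=\theta/y$, the first cited result gives the first and third limits in (a).

In particular, $n^{-1}\operatorname{tr}S_Z(I+\gamma S_Z)^{-1}\to\mu$. The left side is convex in $\gamma$, so its derivative also converges. Thus
$$\frac{\operatorname{tr}f(Q)^2}n\to-\frac1{\mu^2}\frac{\mathrm d\mu}{\mathrm d\gamma}=\frac{1+y-2\theta}{y-\theta^2}=1+\frac1h.$$
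Part (b) follows from the first cited result, the relation $u^TS_Zu=u^T\Gamma u+o_P(1)$, and the identity
$$\frac1\theta\Big\{\lambda-\frac{\mu t\lambda}{\theta(1+t\lambda)}\Big\}-\lambda=\frac{(1-\theta)\lambda^2}{y-\theta+\theta\lambda}=\frac{\lambda\chi_\theta(\lambda)}h.$$

**Part (c).** Take $g(x)=\theta x/(2y)-\frac12\log(1+\gamma x)$. The expression $1+\gamma(1+y+2\sqrt y\cos s)$ is a constant multiple of $|1+\theta y^{-1/2}\mathrm e^{\mathrm is}|^2$. So $g_1=0$ and $g_k=(-\theta/\sqrt y)^k/k$ for $k\ge2$. The limiting variance is therefore $\omega(\theta)^2$.

For the centring, $d\int x\,\mathrm dF_\Gamma=\operatorname{tr}\Gamma$ and
$$d\int\log(1+\gamma x)\,\mathrm dF_\Gamma=\min_{s>0}\Psi_\Gamma(s),\qquad\Psi_\Gamma(s)=\log\det(I+s\Gamma)+n\varphi(s/\gamma-1).$$
Indeed, the minimum is attained at $t_\Gamma$. Both sides vanish as $\gamma\to0$, and by the Marchenko–Pastur equation both have derivative $n(1/\gamma-t_\Gamma/\gamma^2)$ in $\gamma$.

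The difference
$$\Psi_\Gamma(s)-\Psi_I(s)=\log\det\Big\{I+\frac s{1+s}(\Gamma-I)\Big\}$$
has bounded derivative near $t$, because $\operatorname{tr}(\Gamma-I)$ and $\|\Gamma-I\|_F$ are bounded. The number $\min\Psi_\Gamma-\min\Psi_I$ lies between the values of this difference at $t_\Gamma$ and $t_I$. Both points tend to $t$, so this number is $\log\det\{I+\theta(\Gamma-I)/y\}+o(1)$. The centring of $W$ thus moves by $\frac12\operatorname{tr}\varphi\{\theta(\Gamma-I)/y\}+o(1)$. ∎

### Appendix A.6 The proof of Lemma A.3

**Part (a).** Each $Q_v$ is a rank-one perturbation of $XX^T/n$. The functions $f$ and $f^2$ are monotone and bounded on $[0,\infty)$. By interlacing and Lemma A.2(a), there is a sequence $\eta_n\to0$ such that the events
$$\mathcal E_v=\{\operatorname{tr}F_v^2/n\le1/h+\eta_n\}$$
hold simultaneously with probability tending to one.

Put $A=hF_v-I$. By (2),
$$\sqrt{1+\rho^2}\,T_e=\frac{1+\rho}{2n}(\xi^TA\xi-\operatorname{tr}A)+\frac{1-\rho}{2n}(\|Xv'\|^2-n).$$
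Under the null, $\xi\sim N(0,I_n)$ is independent of $(A,Xv')$. Also $\|A\|=O(1)$, and $\operatorname{tr}A^2/n\le1+h+o(1)$ on $\mathcal E_v$. For $s=O(\delta)$,
$$\log\mathbb E[\exp\{s(\xi^TA\xi-\operatorname{tr}A)\}\mid A]\le\{1+o(1)\}s^2\operatorname{tr}A^2.$$
Integrate first over $\xi$ and then over $Xv'$. For $0<u=O(\sqrt{\log p})$, Chernoff's bound gives
$$P(\sqrt nT_e>u,\ \mathcal E_v)\le\exp\Big[-\frac{\{1-o(1)\}u^2}{2V_e}\Big],\qquad V_e=1+\frac{(1+\rho)^2}{2(1+\rho^2)}\,h.$$

Take $u=(\sqrt{2+h}+\epsilon)\sqrt n\,\delta$. Contrasts with $|\rho|\le1/\log p$ have $V_e=1+h/2+o(1)$, so each contributes $o(p^{-2})$. By Assumption 3.2 there are $O(p\log^2p)$ other contrasts. These have $V_e\le1+h$, so each contributes $O(p^{-(2+h)/(1+h)})$. A union bound proves (a).

**Part (b).** Choose a contrast satisfying (1). Suppose first that $\rho\ne-1$. Then $1+\rho$ is bounded away from zero by Assumption 3.2, and regularity gives $v^TEv=O(\delta)$.

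Let $Z$ hold the coordinates of $X$ in an orthonormal basis of $v^\perp$, and let $\Gamma$ be its row covariance. Then $\|\Gamma-I\|_F=O(1)$ and $\Gamma\succeq\lambda_0I$. Write the Gaussian regression of $\xi$ on $Z$ as $\xi=Zu+\sigma\varepsilon$, where
$$\sigma^{-2}=v^T\Sigma^{-1}v,\qquad N_0:=u^T\Gamma u=v^T\Sigma v-\sigma^2.$$
Since $\operatorname{tr}F_v=0$ and $\|F_v\|=O(1)$, the terms of (5) involving $\varepsilon$ are $O_P(n^{-1/2})$. Lemma A.2(a) and (b) then give
$$\widehat N_e\ge\{\chi-o_P(1)\}N_0-O_P(n^{-1/2}).$$

If $N_0/\delta\to\infty$ along a subsequence, then $T_e/\delta\to\infty$ in probability along it. We may therefore assume $N_0=O(\delta)$. Then $\sigma^2=1+O(\delta)$, and
$$N(v)=v^T\Sigma v+\sigma^{-2}-2=N_0+(\sigma-\sigma^{-1})^2=N_0+O(\delta^2).$$
Using (3),
$$\sqrt{1+\rho^2}\,T_e\ge-a^TEa'+\chi B_e-o_P(\delta)=\chi\,a^TDa'-(1-\chi)a^TEa'-o_P(\delta).$$
This inequality also holds when $\rho=-1$, since then $B_e\le0$. The claim follows from (1) and $|a^TEa'|\le4\delta$. ∎

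### Appendix A.7 The proof of Lemma A.4

For a given contrast, write $A=\{i,j\}$, $(x,b)=(x_m,b_m)$ and $z_k=X_k^T\xi/\|\xi\|$ for $k\notin A$. Unless $\rho=-1$, the coefficient of $\widehat N_e$ in (4) is $1/\sqrt{2m}$.

**Part (a).** Under the null, the $z_k$ are independent standard normal variables, independent of the columns in $A$. The probability that $\psi_b(z_k)>p^{1/4}$ decays faster than every power of $p$. We may therefore replace $\psi_b$ by $\bar\psi=\min(\psi_b,p^{1/4})$ in all the statistics.

For $0\le s=O(\delta)$ we have $sp^{1/4}\to0$. Since $\mathbb E\bar\psi\le0$,
$$\log\mathbb E\exp(s\bar\psi)\le\{1+o(1)\}s^2(\cosh b-1)/2.$$
As in Appendix A.6, $\sqrt nT_e$ obeys a Chernoff bound with variance parameter at most
$$1+\frac{2y(\cosh b-1)}{m\sinh^2b}=\frac m{x^2},$$
where the equality follows from (8). Each truncated statistic thus exceeds $(m/x+\epsilon)\delta$ with probability $o(p^{-m})$. There are $O(p^m)$ contrasts of type $m$, which proves (a).

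**Part (b).** Put $\tau=b-2(\cosh b-1)/\sinh b$. The function $s\mapsto\cosh\sqrt{bs}$ is convex on $[0,\infty)$. Its tangent at $s=b$ gives
$$\cosh\sqrt{bs}-1\ge\tfrac12(\sinh b)(s-\tau),\qquad s\ge0.\tag{A.2}$$
In particular $\tau\ge0$. Equations (8) also give
$$c_m(\kappa)-\kappa\tau/\sqrt{2m}=m/x.\tag{A.3}$$

Choose a contrast satisfying (1). By (A.3), it suffices to show that
$$T_e\ge(c-\kappa\tau/\sqrt{2m})\delta-o_P(\delta).\tag{A.4}$$
If $\rho=-1$, this follows from $B_e\le0$. Assume now that $\rho\ne-1$.

We first show that, for deterministic $J\subset A^c$,
$$\widehat N_e\ge\{1-o_P(1)\}\|(Ev)_J\|^2-\tau|J|/n-O_P(n^{-1/2}).\tag{A.5}$$
Let $u=(Ev)_{A^c}$. Given $\xi$, the vector $z$ is Gaussian with mean and covariance
$$\bar z=\frac{\|\xi\|\,u}{v^T\Sigma v},\qquad C=\Sigma_{A^cA^c}-\frac{uu^T}{v^T\Sigma v}.$$
Regularity gives $\|C-I\|\to0$ and $\sum_k|C_{kk}-1|=O(\sqrt p)$. Put $g_k=\cosh(\sqrt b\,\bar z_k)-1\ge0$. Conditionally, $\psi_b(z_k)$ has mean $(1+g_k)\exp\{b(C_{kk}-1)/2\}-1$ and variance $O\{(1+g_k)^2\}$.

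The variance of a sum of these terms is at most a constant times the sum of their variances. To see this, expand in Hermite polynomials and use that Hadamard powers do not increase the operator norm of a correlation matrix. On $\mathcal K=\{k:g_k\le p^{1/4}\}$, the sum therefore has conditional variance $O(p+p^{1/4}\sum_{\mathcal K}g_k)$. Hence
$$\sum_{k\in\mathcal K}\psi_b(z_k)=\{1+o_P(1)\}\sum_{k\in\mathcal K}g_k+O_P(\sqrt p).$$

For $k\notin\mathcal K$ we have $|\bar z_k|\ge(\log p)/(4\sqrt b)$, while $\max_k|z_k-\bar z_k|=O_P(\sqrt{\log p})$. With probability tending to one, all such $k$ satisfy
$$\psi_b(z_k)\ge\psi_b(\bar z_k/2)\ge\tfrac12(\sinh b)\bar z_k^2.$$
Discard the nonnegative terms outside $J$ and apply (A.2) on $J\cap\mathcal K$. Since $\bar z=\{1+o_P(1)\}\sqrt n\,u$, this proves (A.5).

Next, $Ev+Dv=-EDv$ has norm $o(\|Dv\|)$, and $\|(Ev)_A\|=O(\delta)$. Thus
$$\|(Ev)_J\|^2=\|(Dv)_{J\cup A}\|^2+o(\|Dv\|^2)+O(\delta^2).\tag{A.6}$$
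Let $J_i$ and $J_j$ be the sets of neighbours of $i$ and $j$ outside $A$. Each has at most $K=\{\kappa+o(1)\}n\delta$ elements.

If $\|Dv\|^2/\delta\to\infty$ along a subsequence, take $J=J_i\cup J_j$. Then (A.5) and (A.6) give $T_e/\delta\to\infty$ in probability. We may therefore assume $\|Dv\|^2=O(\delta)$, and we take $J=J_i\cap J_j$.

If $i=j$, then $Dv$ is supported on $J\cup A$. If $i\ne j$, the coordinates of $Dv$ and $Dv'$ have equal absolute values outside $J\cup A$. In both cases, (2) and $\|E\|\to0$ give
$$B_e\le\tfrac{1+\rho}2\|(Dv)_{J\cup A}\|^2+o(\delta).$$
Combining this with (1), (3), (A.5) and (A.6) proves (A.4). ∎

### Appendix A.8 The proof of Lemma A.5

All densities below are conditional on $Z$ and relative to standard Gaussian measure. The vector $\sqrt{1-r}\,\xi$ has density
$$\ell(\xi\mid Z)\,(1-r)^{-n/2}\exp(-r\|\xi\|^2/2).$$
The logarithm of the last two factors is $nr^2/4+o_P(\log p)$. When $m=2$, the inserted columns are an orthogonal transformation of this vector and $\sqrt{1+r}\,\zeta$. The latter contributes another $nr^2/4+o_P(\log p)$. In both cases, the density $L$ of the inserted columns satisfies
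$$\log L\le\{x^2+H+o_P(1)\}\log p$$
under their own law. Fix $\epsilon>0$ with $x^2+H<m-3\epsilon$, and put $\Lambda=p^{m-3\epsilon}$.

For $m=1$, let $L^\circ=L\mathbf 1\{L\le\Lambda\}$.

For $m=2$ we must also control pairs that share a column. The function $L\mathbf 1\{\ell\le\Lambda\}$ is symmetric in the two columns $Y_1,Y_2$. Its one-column marginal is
$$k=U_\varrho(\ell\,\mathbf 1\{\ell\le\Lambda\}),$$
where $U_\varrho$ is the Ornstein–Uhlenbeck operator with correlation $\varrho=\sqrt{(1-r)/2}$. Nelson's inequality [16] states that $\|U_\varrho g\|_{L^{b}}\le\|g\|_{L^{a}}$ whenever $1<a\le b$ and $\varrho^2\le(a-1)/(b-1)$. Since $\varrho^2\le1/2$, it gives $\|k\|_{L^{1+2s}}\le\Lambda^{s/(1+s)}$ for every $s>0$. For a sufficiently small fixed $s$,
$$\int k\,\mathbf 1\{k>p^{1-\epsilon}\}\le p^{-2s(1-\epsilon)}\Lambda^{s(1+2s)/(1+s)}\to0.$$
Define
$$L^\circ=L\,\mathbf 1\{L\le\Lambda,\ \ell\le\Lambda,\ k(Y_1)\le p^{1-\epsilon},\ k(Y_2)\le p^{1-\epsilon}\}.$$
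Both one-column marginals of $L^\circ$ are at most $p^{1-\epsilon}$.

For either $m$, the mass $\pi(Z)=\int L^\circ\le1$ satisfies $\mathbb E\pi(Z)\to1$. Let $\bar L$ and $\bar L^\circ$ be the averages of $L$ and $L^\circ$ over all $m$-subsets of the $q$ columns. Then $\bar L$ is the conditional likelihood ratio of $Y$ to $Y^0$.

Under the law of $Y^0$, terms with disjoint columns are conditionally independent, and each term has second moment at most $\Lambda$. Distinct terms that share a column have expected product at most $p^{1-\epsilon}$. Therefore, uniformly in $Z$,
$$\operatorname{Var}(\bar L^\circ\mid Z)=O\big(\Lambda q^{-m}+p^{1-\epsilon}q^{-1}\big)\to0.$$
It follows that $\mathbb E|\bar L-1|\le2\mathbb E\{1-\pi(Z)\}+o(1)\to0$. ∎
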